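\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tc}{\tilde c}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{An elementary derivation of the asymptotic capacity of the nondispersive
nonlinear optical fiber channel with pulsed input in the intermediate power range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reznichenko, Chernykh, Smirnov, and Terekhov used a path-integral expansion to
find the leading-order capacity of a nondispersive fiber channel whose receiver
removes the nonlinear phase and projects the signal on the transmitted pulse.
We prove their formula using only the exact solution of the propagation equation
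and elementary entropy inequalities. The pulses do not overlap, and the sampled
pulse is fixed and has at least two nonzero samples. The main step is a
volume-preserving change of variables which makes the output exactly linear. The
formula is correct to leading order in the whole intermediate power range. Up to
an explicit power $P_*$ inside this range its absolute error tends to zero, the
proposed input distribution is asymptotically optimal, and at strong nonlinearity
the capacity grows as $\log\log P$. In the rest of the range the capacity
saturates, and the formula exceeds it by at most $\log 3+o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

The Kerr nonlinearity makes the noise at the end of an optical fiber depend on
the signal, and this is the main obstacle to finding the capacity of fiber links
\cite{Mitra}. The effect is easiest to study at zero dispersion, where each time
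sample propagates separately. The conditional probability density function (PDF)
of one sample was found by Mecozzi \cite{Mecozzi}. Bounds on the per-sample
capacity were given in Refs.~\cite{Turitsyn,Yousefi,Keykhosravi}, and its
expansion in the intermediate power range was calculated in
Refs.~\cite{Terekhov,Panarin}.

A real transmitter sends pulses, and the capacity then depends on the receiver
\cite{Kramer}. Reznichenko, Chernykh, Smirnov, and Terekhov \cite{RCST} introduced
a model of this kind and obtained, to leading order in the noise, the capacity and
the optimal input distribution
\be\label{C0}
\mathcal C_0(P)=\log\frac{PT_0}{\pi eQL}+P\lambda_0-\log(PN_0),\qquad
P_{opt}[C]=\frac{N_0\,e^{-\lambda_0|C|^2}}{\sqrt{1+\xi^2\gamma^2L^2|C|^4/3}} .
\ee
Here $N_0$ and $\lambda_0$ are fixed by the normalization and by the average power
$P$; the other symbols are defined in Sec.~\ref{model}. Their derivation starts
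from the next-to-leading order of the per-sample path integral \cite{Terekhov}.
It continues with the correlators of the output, a Gaussian PDF built from them,
Laplace's method, and a variational problem. The remainders are not bounded.

In this paper we prove Eq.~(\ref{C0}) without calculating any conditional PDF. We
keep the residual nonlinear phase of each sample as a third coordinate. In three
dimensions the nonlinearity is a volume-preserving bijection, and the only entropy
left to estimate is that of a quadratic polynomial in one Gaussian variable. The
Gibbs inequality then gives matching bounds on the capacity.

We assume nonoverlapping pulses and a fixed sampled pulse with at least two nonzero
samples. We find that in the whole intermediate range the capacity is
$\mathcal C_0(\min\{P,P_*\})+o(1)$, with $P_*$ given by Eq.~(\ref{Pstar}).
Its ratio to $\mathcal C_0(P)$ therefore tends to one in the whole range. On one
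point this corrects Ref.~\cite{RCST}: the $\log\log P$ growth stops near $P_*$,
before the upper end of the range.

Several tools are borrowed. The exact solution is due to Mecozzi \cite{Mecozzi},
see also Ref.~\cite{Kramer}. The conservation of entropy by the Kerr rotation was
exploited in Ref.~\cite{KYK}. Bounding the mutual information with a trial backward
channel \cite{Blahut} or a trial output density \cite{LM} is standard, and the
second method was applied to the per-sample channel in Ref.~\cite{Keykhosravi}. The
density $P_{opt}$ has the form of a tilted Jeffreys prior \cite{CB,YC}. The theorems
of those papers concern repeated observations of a bounded input, and we do not use
them.

Section~\ref{model} describes the channel. In Sec.~\ref{stat} we solve the
propagation equation and change the variables. Section~\ref{entr} contains the
entropy estimates and the capacity theorem, which is discussed in the Conclusion.
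The Appendix gives the expansions of $\mathcal C_0$.

\section{Model of propagation and detection}\label{model}

We use the discrete-time model of Ref.~\cite{RCST}. At the times $t_j=j\Delta$ the
field obeys
\be\label{nlse}
\partial_z\psi-i\gamma|\psi|^2\psi=\eta,\qquad
\av{\eta(z,t_j)\bar\eta(z',t_k)}=\frac Q\Delta\,\delta_{jk}\,\delta(z-z'),\qquad
\psi(0,t)=\sum_kC_kf(t-kT_0),
\ee
where $\eta$ is a circularly symmetric Gaussian noise and $T_0=n\Delta$ with an
integer $n$. The envelope $f$ is real and vanishes outside $[-T_0/2,T_0/2)$. At
least two of its samples are nonzero (Ref.~\cite{RCST} takes many samples per pulse).
We put
\[
n_s=\frac1n\sum_jf^s(t_j),\qquad n_2=1,\qquad \xi^2=4n_6-3n_4^2 .
\]
These sums are written as integrals in Ref.~\cite{RCST}. The Cauchy--Schwarz
inequality gives $n_4^2\le n_6$, so we may take $\xi>0$. The receiver forms
\be\label{rec}
\widetilde X(t_j)=\psi(L,t_j)\,e^{-i\gamma L|\psi(L,t_j)|^2},\qquad
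\widetilde C_k=\frac1n\sum_jf(t_j-kT_0)\widetilde X(t_j).
\ee
Different pulses meet independent noise, so the channel is memoryless. Its capacity
$\mathcal C(P)$, in nats per pulse, is the supremum of $I(C_k;\widetilde C_k)$ over all
input distributions with $\av{|C_k|^2}\le P$. Requiring equality gives the same
supremum, since $I$ is concave in the input distribution and unused power can be
placed at a distant point of arbitrarily small probability.

The \emph{intermediate power range} is the limit
\be\label{range}
\frac{QL}{\Delta P}\to0,\qquad \frac{\gamma^2L^3QP}{\Delta}\to0 ,
\ee
taken along any sequence of positive $Q,P,\gamma,L$, with $f$, $T_0$, and $\Delta$
fixed. A special case is $Q\to0$ with everything else fixed.

We measure $\psi$ in units of $\sqrt{QL/\Delta}$, put $u=z/L$, and introduce
\[
(c,\tc)=\sqrt{\frac{T_0}{QL}}\,(C_k,\widetilde C_k),\qquad p=\frac{PT_0}{QL},\qquad
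g=\frac{\gamma QL^2}{\Delta},\qquad a_j=\frac{f(t_j)}{\sqrt n}.
\]
Each sample then solves $d\psi=ig|\psi|^2\psi\,du+dW$ on $[0,1]$ with
$\psi(0)=a_jc$, where $W$ is a complex Brownian motion with $\av{|W(u)|^2}=u$. The
output is $\tc=\sum_ja_j\widetilde X_j$, and $\sum_ja_j^2=1$. After dropping the zero
samples and changing the signs of some fields we have $a_j>0$ for $j=1,2,\dots$.
The limit (\ref{range}) reads $p\to\infty$, $g^2p\to0$. In particular $g\to0$, and
we assume $g<1$. We shall also need
\be\label{bJR}
b=\frac{g\xi}{\sqrt3\,n}=\frac{\xi\gamma QL^2}{\sqrt3\,T_0},\qquad
J(\rho)=\sqrt{1+b^2\rho^4},\qquad R=g^{-2/3}.
\ee
The letter $K$ denotes constants which depend only on the sampled pulse.

\section{Statistics of the detected coefficient}\label{stat}

The channel commutes with rotations of the complex plane, so in this section
$c=\rho\ge0$. Consider one sample, omit its index, and put $x=a_j\rho$. The process
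\[
\psi(u)=(x+W(u))\,e^{i\Theta(u)},\qquad \Theta(u)=g\int_0^u|x+W(u')|^2du',
\]
satisfies $d\psi=ig|\psi|^2\psi\,du+e^{i\Theta}dW$. By L\'evy's characterization,
$\int e^{i\Theta}dW$ is again a complex Brownian motion. The solution is uniquely
determined by its noise, so this process has the required law. Therefore
\be\label{exact}
\widetilde X=Ze^{i\theta},\qquad Z=x+W(1),\qquad
\theta=g\int_0^1|x+W|^2du-g|Z|^2 .
\ee
For a random quantity, $O(y)$ will mean a bound by $y$ times a polynomial in
$\max_{j,u}|W_j(u)|$, the polynomial depending only on the sampled pulse. Such a
bound controls all moments.

Let $v=\sqrt3\int_0^1(1-2u)\,d\re W(u)$. The three components of
$\omega_j=(\re W(1),\im W(1),v)$ are independent centered Gaussians of variance
$1/2$. Expanding the squares in Eq.~(\ref{exact}) gives
\be\label{theta}
\theta=gx\big(v/\sqrt3-\re W(1)\big)+O(g).
\ee
To first order in the noise, $\widetilde X$ equals $x+W(1)+ix\theta$. For $x>0$ we
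\emph{define} new variables $\omega_j'=(\re U,\im U,v')$ by making the first-order
formulas exact:
\be\label{change}
\widetilde X=x+U+ix\theta,\qquad \theta=gx\big(v'/\sqrt3-\re U\big).
\ee
Let $\omega,\omega'\in\mathbb R^d$ collect these triples for all the samples. For
$\rho\ge1$ we have $\theta=O(g\rho)$, and hence
\[
U-W(1)=x(e^{i\theta}-1-i\theta)+W(1)(e^{i\theta}-1)=O(g^2\rho^3+g\rho),\qquad
v'-v=\sqrt3\re\big(U-W(1)\big)+O(1/\rho).
\]
Since $g\rho$ is the geometric mean of $1/\rho$ and $g^2\rho^3=\rho^3/R^3$, it follows that
\be\label{close}
\omega'=\omega+O(\delta),\qquad \delta=\frac1\rho+\frac{\rho^3}{R^3}\qquad(\rho\ge1).
\ee

In the new variables the output is exactly linear:
\[
\tc-\rho=\sum_ja_j\Big[U_j+iga_j^2\rho^2\big(v'_j/\sqrt3-\re U_j\big)\Big]=M\omega' .
\]
Here $\mathbb C$ is identified with $\mathbb R^2$ and $M$ is a nonrandom $2\times d$
matrix. The scalar products of its rows are
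\be\label{MM}
MM^T=\begin{pmatrix}1&-\beta\\-\beta&\;1+\frac43g^2\rho^4\sum_j a_j^6\end{pmatrix}
=\begin{pmatrix}1&-\beta\\-\beta&\;\beta^2+J^2\end{pmatrix},\qquad
\beta(\rho)=g\rho^2\sum_ja_j^4 ,
\ee
where we used $\sum_j a_j^4=n_4/n$ and $\sum_j a_j^6=n_6/n^2$. The matrix $MM^T/2$ is
the leading-order covariance found in Ref.~\cite{RCST}, and its determinant is the
origin of $\xi$.

To normalize this covariance, define for any $c=\rho e^{i\phi}$ the real-linear map
\[
S(c)\,y=\Big(y_1,\ \frac{y_2+\beta(\rho)y_1}{J(\rho)}\Big),\qquad y_1+iy_2=ye^{-i\phi},
\]
with $S(0)$ the identity. Its determinant is $1/J(\rho)$, and Eq.~(\ref{MM}) shows that
\be\label{white}
S(\rho)(\tc-\rho)=\Omega\omega',\qquad\text{where $\Omega=S(\rho)M$ has orthonormal rows.}
\ee

We can also normalize at the received point. The functions $1/J$ and $\beta/J$ and
their derivatives with respect to $\log\rho$ are bounded by $K$. So $S$ is bounded by $K$
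and its gradient by $K/|c|$. This implies $\|S(c')-S(c)\|\le K|c'-c|/|c|$: use the
gradient if $|c'-c|\le|c|/2$, and the bound on $S$ otherwise. Next,
$|\widetilde X-x|\le|W(1)|+x|\theta|$ gives $\tc-c=O(J)$. For $\rho\ge1$, replacing
$S(c)$ by $S(\tc)$ in Eq.~(\ref{white}) thus costs $O(J^2/\rho)=O(\delta)$. With
Eq.~(\ref{close}) we get
\be\label{V}
V\equiv S(\tc)(\tc-c)=\Omega\omega+O\Big(\frac1{1+\rho}+\frac{\rho^3}{R^3}\Big).
\ee
This also holds for $\rho<1$, where both $V$ and $\Omega\omega$ are $O(1)$.

Finally, $|\tc|^2\le\sum_j|Z_j|^2$, $|\tc|\le\rho+O(1)$, and
$0\le(\log J)'(r)\le K/(1+r)$. Consequently
\be\label{out}
\av{|\tc|^2}\le\rho^2+n,\qquad \av{\log J(|\tc|)}\le\log J(\rho)+\frac K{1+\rho}.
\ee

\section{Entropies and mutual information}\label{entr}

We write $h$ for the differential entropy and $H$ for the discrete one. Besides the
chain rule and the fact that conditioning does not increase entropy, we use two facts
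\cite{CT}. The first is the Gibbs inequality $h(Y)\le-\av{\log q(Y)}$, valid for
every probability density $q$, and its discrete version. The second is the change of
variables. Let $F$ be smooth with $\det F'(Y)\ne0$ almost surely, and let $F$ be
one-to-one on each level set of a discrete label $\sigma=\sigma(Y)$. Then
\be\label{cv}
h(F(Y))\ge h(F(Y)|\sigma)=h(Y)+\av{\log|\det F'(Y)|}-H(\sigma).
\ee

\subsection{Conditional entropy}

\begin{lemma}\label{L1}
For all $x\ge0$ the variables in Eq.~(\ref{exact}) obey
\[
h(\theta|Z)\ge\frac12\log(\pi e)+\log\frac{g(1+x)}{\sqrt3}-\frac K{1+x}.
\]
\end{lemma}

\begin{proof}
Write $W(u)=W^\perp(u)+\sqrt3\,u(1-u)\,v$. The process $W^\perp$ is uncorrelated with
$v$, hence independent of it, and it determines $Z$. Given $W^\perp$, the phase
$\theta$ is a quadratic polynomial in $v$, with
\[
\frac{\partial\theta}{\partial v}=\frac g{\sqrt3}(x+\zeta),\qquad
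\zeta=6\int_0^1u(1-u)\re W(u)\,du .
\]
It is one-to-one once $\sigma=\operatorname{sign}(x+\zeta)$ is given. By Eq.~(\ref{cv}),
\[
h(\theta|Z)\ge h(\theta|W^\perp)\ge\frac12\log(\pi e)+\log\frac g{\sqrt3}
+\av{\log|x+\zeta|}-H(\sigma).
\]
Here $\zeta$ is a centered Gaussian of fixed positive variance. For $x\le1$ the last two
terms are bounded below, which suffices. For $x>1$ we have
$\Pr(\zeta<-x)\le K/x^2$, so $H(\sigma)\le K/x$. Also
$\av{\log|1+\zeta/x|}\ge-K/x$. Indeed, the logarithm is at least $-2|\zeta|/x$ outside the
interval $[-2x,-x/2]$. On that interval its modulus has integral at most $2x$, and the density
of $\zeta$ is at most $K/x^2$. It remains to use $\log x\ge\log(1+x)-1/x$.
\end{proof}

Let $h_\rho$ be the entropy of $\tc$ for a fixed input of modulus $\rho$. The first
bound below is the main one. The other two serve to exclude very weak and very strong
inputs.

\begin{lemma}\label{L2}
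The following bounds hold:
\begin{align}
h_\rho&\ge\log\big(\pi eJ(\rho)\big)-K\delta &&(1\le\rho\le R),\label{hmain}\\
h_\rho&\ge-K&&(\rho\ge0),\label{hweak}\\
h_\rho&\ge\log(g^3\rho^5)-K(1+g^2\rho^2)&&(\rho\ge1).\label{hstrong}
\end{align}
\end{lemma}

\begin{proof}
At fixed $\theta$ the map $Z\mapsto U=Ze^{i\theta}-x-ix\theta$ is a rigid motion. So
$(Z,\theta)\mapsto(U,\theta)$ is a bijection of $\mathbb R^3$ which preserves volume.
The further map $(U,\theta)\mapsto\omega_j'$ is linear with Jacobian $\sqrt3/(gx)$.
Since $h(Z)=\log(\pi e)$, Lemma~\ref{L1} gives
\[
h(\omega_j')=h(Z)+h(\theta|Z)-\log\frac{gx}{\sqrt3}\ge\frac32\log(\pi e)-\frac K\rho .
\]
The samples are independent, so $h(\omega')\ge\frac d2\log(\pi e)-K/\rho$. Complete
$\Omega$ to an orthogonal matrix by $d-2$ rows $\Omega^\perp$. The Gibbs inequality with
a Gaussian density, together with Eq.~(\ref{close}), gives
\[
h(\Omega^\perp\omega')\le\frac{d-2}2\log\pi+\av{|\Omega^\perp\omega'|^2}
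\le\frac{d-2}2\log(\pi e)+K\delta .
\]
By Eq.~(\ref{white}), $h_\rho-\log J=h(\Omega\omega')\ge h(\omega')-h(\Omega^\perp\omega')$.
This proves Eq.~(\ref{hmain}).

For Eq.~(\ref{hweak}), condition on $\theta_1$ and on all samples except the first:
\[
h_\rho\ge2\log a_1+h(Z_1|\theta_1)=2\log a_1+h(Z_1)+h(\theta_1|Z_1)-h(\theta_1).
\]
By Eq.~(\ref{theta}), $\av{\theta_1^2}\le Kg^2(1+\rho)^2$, so
$h(\theta_1)\le\log[g(1+\rho)]+K$. Now apply Lemma~\ref{L1}.

For Eq.~(\ref{hstrong}), put $\tau=g\rho$ and condition on all $Z_j$ and on $\theta_j$ with
$j\ge3$. Up to a constant, $\tc$ is then $a_1Z_1e^{i\theta_1}+a_2Z_2e^{i\theta_2}$. As a
function of $(\theta_1,\theta_2)$ it has absolute Jacobian $a_1a_2|Z_1Z_2\sin\varphi|$, where
$\varphi=\theta_1-\theta_2+\arg(Z_1/Z_2)$. Two noncollinear vectors of known lengths are determined
by their sum and their orientation. We may therefore use in Eq.~(\ref{cv}) the label
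\[
\sigma=\big(\operatorname{sign}\sin\varphi,\ \lfloor\theta_1/2\pi\rfloor,\
\lfloor\theta_2/2\pi\rfloor\big).
\]
The Gibbs inequality with weights proportional to $e^{-k^2}$, $k\in\mathbb Z$, gives
$H(\sigma)\le K(1+\tau^2)$. Moreover $h(\theta_j|Z_j)\ge\log\tau-K$ by Lemma~\ref{L1}, and
$\av{\log|Z_j|}\ge\log(a_j\rho)$ because $\log|\cdot|$ is subharmonic. Thus
\be\label{two}
h_\rho\ge2\log\tau+2\log\rho+\av{\log|\sin\varphi|}-K(1+\tau^2).
\ee
Now fix $\theta_2$ as well, and apply the Gibbs inequality to $\theta_1$ with the density
proportional to $e^{-|\theta_1|/\tau}|\sin\varphi|^{-1/2}$. The integral of
$|\sin\varphi|^{-1/2}$ over any interval of length $\tau$ is at most $K(\sqrt\tau+\tau)$.
Summing a geometric series gives the same bound for the normalization integral. Hence
\[
\log\tau-K\le h(\theta_1|Z_1)\le\log\big[K(\sqrt\tau+\tau)\big]
+\frac{\av{|\theta_1|}}\tau+\frac12\av{\log|\sin\varphi|}.
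\]
As $\av{|\theta_1|}\le K\tau$, we obtain $\av{\log|\sin\varphi|}\ge\log\tau-K(1+\tau^2)$.
Substitution into Eq.~(\ref{two}) proves Eq.~(\ref{hstrong}).
\end{proof}

\subsection{Optimal input distribution}

In our units the distribution $P_{opt}$ is
\[
q_\lambda(c)=N_\lambda\,e^{-\lambda|c|^2}/J(|c|),\qquad\lambda>0 .
\]
Since $J$ increases, $|c|^2$ is stochastically smaller than an exponential variable of
mean $1/\lambda$. In particular
\be\label{mom}
\av{|c|^2}\le1/\lambda,\qquad\av{|c|^6}\le6/\lambda^3 .
\ee
The function $-\log N_\lambda$ is strictly convex in $\lambda$, and its derivative is
$-\av{|c|^2}$. The average power thus decreases with $\lambda$. It takes every positive
value, by Eq.~(\ref{mom}) and the divergence of $\int d^2c/J(|c|)$. Therefore
Eq.~(\ref{C0}) can be written as
\be\label{Phi}
\mathcal C_0(P)=\Phi(p)\equiv\min_{\lambda>0}\big[\lambda p-\log(\pi eN_\lambda)\big],
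\ee
the minimum being attained at the value $\lambda(p)$ for which $q_\lambda$ has power $p$.
The function $\Phi$ increases. If $p\to\infty$ and $b\to0$, then
$\lambda(p)\le1/p\to0$, so $N_{\lambda(p)}\to0$ by Fatou's lemma and $\Phi(p)\to\infty$.
As shown in the Appendix,
\be\label{loglog}
\Phi(p)=\log\log(bp)-\log(eb)+o(1),\qquad p\,\lambda(p)\sim\frac1{\log(bp)}
\qquad(bp\to\infty).
\ee
We define the saturation power by
\be\label{Pstar}
P_*=\frac{g^{-1/3}}{\gamma L\log^2g},\qquad\text{or equivalently}\qquad
p_*=\frac{nR^2}{\log^2g}.
\ee
Since $b$ is a constant multiple of $g$, Eq.~(\ref{loglog}) yields
\be\label{star}
\lambda(p_*)R^2\to\infty,\qquad\Phi(R^2)-\Phi(p_*)\to0,\qquad
\Phi(g^{-2})-\Phi(p_*)\to\log3 .
\ee

Let the input have the density $q_\lambda$ with power $p'=\min\{p,p_*\}$. For each $\tc$
the function $e^{-|S(\tc)(\tc-c)|^2}/\pi J(|\tc|)$ is a Gaussian probability density in $c$.
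Using it in the Gibbs inequality for $h(c|\tc)$, we get
\[
I(c;\tc)=h(c)-h(c|\tc)\ge\Phi(p')+1-\av{|V|^2}
-\Big\langle\log\frac{J(|\tc|)}{J(|c|)}\Big\rangle ,
\]
where the averages now include the input. We have $\av{(1+|c|)^{-2}}\to0$ because
$q_\lambda\le N_\lambda\to0$. We also have $\av{|c|^6}/R^6\to0$ by Eqs.~(\ref{mom}) and
(\ref{star}). Since $\av{|\Omega\omega|^2}=1$ for every input, Eq.~(\ref{V}) gives
$\av{|V|^2}\to1$. By Eq.~(\ref{out}) the last average is at most $o(1)$. Hence
\be\label{lower}
I(c;\tc)\ge\Phi(\min\{p,p_*\})-o(1).
\ee

\subsection{Upper bound on the mutual information}

Consider now an arbitrary input with $\av{|c|^2}\le p$. For every radial density $q$, the
Gibbs inequality for $h(\tc)$ gives
\be\label{dual}
I(c;\tc)\le\av{D(|c|)},\qquad D(\rho)=-h_\rho-\av{\log q(\tc)}_\rho ,
\ee
where the subscript means that the input is fixed. Put $\hat p=\min\{p,R^2\}$,
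$\lambda=\lambda(\hat p)$, and $\Lambda=-\log(\pi eN_\lambda)$. Then $\lambda\to0$ and
$\Lambda\to\infty$. Fix $A\ge4$ and choose
\[
q=\Big(1-\frac2A\Big)q_\lambda+\frac{k_1+k_R}A,\qquad
k_r(y)=\frac{r^2}{\pi(r^2+|y|^2)^2}.
\]
Each $k_r$ is a probability density. By Jensen's inequality and Eq.~(\ref{out}),
\be\label{kr}
-\av{\log k_r(\tc)}_\rho\le\log\frac{\pi(r^2+\rho^2+n)^2}{r^2}.
\ee
We claim that, far enough along the limit (\ref{range}), all $\rho\ge0$ satisfy
\be\label{claim}
D(\rho)\le\Lambda+\lambda\min\{\rho^2,R^2\}+\lambda n+K/A+Kg^2\rho^2 .
\ee
In each of three regions we keep one term of $q$. The constants $K_A$ may depend on $A$.

If $A\le\rho\le R/A$, we keep $q_\lambda$. Here $\delta\le2/A$. The terms $\log J(\rho)$ in
Eqs.~(\ref{out}) and (\ref{hmain}) cancel, and we are left with
$D\le\Lambda+\lambda(\rho^2+n)+K/A$.

If $\rho<A$, we keep $k_1$. Equations (\ref{hweak}) and (\ref{kr}) give $D\le K_A$, which is
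eventually smaller than $\Lambda$.

If $\rho>R/A$, we keep $k_R$. Equations (\ref{hstrong}) and (\ref{kr}), with $g^3R^3=g$, give
\[
D\le-\log(g^3R^2\rho)+K_A+Kg^2\rho^2\le\log(A/g)+K_A+Kg^2\rho^2 .
\]
On the other hand $\Lambda+\lambda\min\{\rho^2,R^2\}\ge\Phi(R^2/A^2)$ by Eq.~(\ref{Phi}), and
$\Phi(R^2/A^2)-\log(1/g)\to\infty$ by Eq.~(\ref{loglog}). This proves the claim.

Averaging Eq.~(\ref{claim}) over the input, we find
$\mathcal C(P)\le\Phi(\hat p)+\lambda n+K/A+Kg^2p$. We take the limit (\ref{range}), then let
$A\to\infty$, and use Eq.~(\ref{star}):
\be\label{upper}
\mathcal C(P)\le\Phi(\hat p)+o(1)=\Phi(\min\{p,p_*\})+o(1).
\ee

\subsection{Capacity}

\begin{theorem}
Consider the channel (\ref{nlse}), (\ref{rec}) with nonoverlapping pulses and a fixed
sampled pulse having at least two nonzero samples. In the intermediate power range
(\ref{range}),
\be\label{result}
\mathcal C(P)=\mathcal C_0\big(\min\{P,P_*\}\big)+o(1),
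\ee
and the distribution $P_{opt}$ of power $\min\{P,P_*\}$ attains the capacity up to $o(1)$.
In the whole range
\be\label{ratio}
\frac{\mathcal C(P)}{\mathcal C_0(P)}\to1,\qquad
-o(1)\le\mathcal C_0(P)-\mathcal C(P)\le\log3+o(1).
\ee
If in addition $\gamma LP\to\infty$, then
\be\label{growth}
\mathcal C(P)=\log\log\big(\xi\gamma L\min\{P,P_*\}\big)
-\log\frac{e\,\xi\gamma QL^2}{\sqrt3\,T_0}+o(1).
\ee
\end{theorem}

\begin{proof}
The first statement is the pair of bounds (\ref{lower}) and (\ref{upper}). Eventually
$p\le g^{-2}$, so Eq.~(\ref{ratio}) follows from Eq.~(\ref{star}), the monotonicity of $\Phi$,
and $\Phi(p)\to\infty$. Equation (\ref{growth}) follows from Eqs.~(\ref{result}) and
(\ref{loglog}), since $bp=\xi\gamma LP/\sqrt3$.
\end{proof}

When $Q\to0$ with the other parameters fixed, $P_*\to\infty$. Thus
$\mathcal C(P)-\mathcal C_0(P)\to0$ at every fixed power, however strong the nonlinearity.

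\section{Conclusion}

For a fixed sampled pulse with at least two nonzero samples and no overlap, we have proved
the leading-order capacity formula of Ref.~\cite{RCST} directly from the stochastic equation.
The variables (\ref{change}) make the output linear, and the determinant of the matrix
(\ref{MM}) gives the parameter $\xi$. Conservation of volume gives the conditional entropy.
The upper bound covers all inputs, including discrete ones.

The absolute error of Eq.~(\ref{C0}) does not vanish in the whole intermediate range. If
$\gamma LP=g^{-\kappa}$ with $1/3<\kappa<1$ and $g\to0$, then Eq.~(\ref{range}) holds, and
Eqs.~(\ref{loglog}) and (\ref{result}) give $\mathcal C_0(P)-\mathcal C(P)\to\log(3\kappa)$.
So the constant $\log3$ in Eq.~(\ref{ratio}) cannot be reduced. The physical reason is that the
receiver adds samples with independent phase errors $\theta\sim g\rho$. This produces an
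amplitude noise $\rho\theta^2\sim\rho^3/R^3$, which exceeds the additive noise while the phase
errors are still small. The effect requires two samples, and the theorem says nothing about
the per-sample channel of Ref.~\cite{Terekhov}.

\appendix

\section{Asymptotics for small and large nonlinearity}

Following Ref.~\cite{Terekhov}, put $\alpha=\lambda(p)/b$ and
$G(\alpha)=\int_0^\infty e^{-\alpha z}(1+z^2)^{-1/2}dz$, so that $1/N_\lambda=\pi G/b$. With
$\nu=bp=\xi\gamma LP/\sqrt3$ we have
\[
\nu=-G'/G,\qquad\Phi=\alpha\nu+\log G-\log(eb).
\]

If $\nu\to0$, then $\alpha\to\infty$. Expanding the square root gives
$G=\alpha^{-1}-\alpha^{-3}+O(\alpha^{-5})$ and $-G'=\alpha^{-2}+O(\alpha^{-4})$. Thus
$\alpha\nu=1+O(\nu^2)$ and $\alpha\nu-\log(\alpha\nu)=1+O(\nu^4)$, whence
\be\label{small}
\mathcal C_0(P)=\log\frac{PT_0}{QL}-\frac{\xi^2\gamma^2L^2P^2}3+O(\nu^4).
\ee

If $\nu\to\infty$, then $\alpha\le1/\nu\to0$ by Eq.~(\ref{mom}). The functions
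$\operatorname{arsinh}z-\log2z$ and $1-z/\sqrt{1+z^2}$ are integrable on $(0,\infty)$. Therefore
\[
G=\alpha\int_0^\infty e^{-\alpha z}\operatorname{arsinh}z\,dz=\log\frac B\alpha+O(\alpha),
\qquad-G'=\frac1\alpha+O(1),
\]
where $B=2e^{-\gamma_E}$ and $\gamma_E$ is Euler's constant. It follows that
$\alpha\nu G=1+O(\alpha)$ and $G=\ell+\log G+O(\alpha)$, where $\ell=\log(B\nu)$. In particular
$G\sim\ell$ and $p\lambda(p)=\alpha\nu\sim1/\ell$, which proves Eq.~(\ref{loglog}). Iterating the
equation for $G$ in $\Phi=\log G+1/G-\log(eb)+O(\alpha)$ gives
\be\label{large}
\mathcal C_0(P)=\log\ell-\log\frac{e\,\xi\gamma QL^2}{\sqrt3\,T_0}+\frac{\log\ell+1}\ell
-\frac{\log^2\ell}{2\ell^2}+O\Big(\frac{\log^3\ell}{\ell^3}\Big).
\ee
Equations (\ref{small}) and (\ref{large}) reproduce the two expansions of Ref.~\cite{RCST}, with two
differences from its arXiv text. There the factor $T_0$ is absent from the second expansion, and its
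last displayed term is $-\ell^{-2}\log\ell$.

\end{document}
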